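# On the Local Convergence of Tapia's Secant Methods for Equality-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Tapia's theorems that the SQP augmented scale and SQP structured augmented Lagrangian secant methods are locally $q$-superlinearly convergent. The hypotheses are his: Lipschitz continuous second derivatives, a nonsingular Karush–Kuhn–Tucker matrix, a fixed penalty constant that makes the Hessian of the augmented Lagrangian positive definite at the solution, and an initial point and symmetric matrix close to their exact values. One calculation covers both methods and the BFGS, DFP and PSB updates. It shows that a single nonnegative quantity decreases at each step by at least a fixed multiple of the squared ratio of successive errors. These ratios are therefore square summable. No bounded deterioration theorem, preliminary proof of linear convergence, or characterization of superlinear convergence is needed.

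**1. Introduction.** Let $f:R^n\to R$ and $g:R^n\to R^m$, and consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0. \tag{1.1}$$

Its Lagrangian and augmented Lagrangian are

$$l(x,\lambda)=f(x)+\lambda^Tg(x),\qquad L_c(x,\lambda)=l(x,\lambda)+\tfrac12c\,g(x)^Tg(x)\quad(c\ge0).$$

Given $x$, $\lambda$ and a symmetric matrix $B$, a *successive quadratic programming (SQP) secant method* finds the solution $s$ and the multiplier $\Delta\lambda$ of

$$\text{minimize } \nabla_xL_c(x,\lambda)^Ts+\tfrac12s^TBs\quad\text{subject to } \nabla g(x)^Ts+g(x)=0. \tag{1.2}$$

It sets $x_+=x+s$ and $\lambda_+=\lambda+\Delta\lambda$, and obtains $B_+$ by adding to $B$ a correction

$$U(r,s,v)=\frac{rv^T+vr^T}{v^Ts}-\frac{(r^Ts)\,vv^T}{(v^Ts)^2}. \tag{1.3}$$

With $r=y-Bs$, this enforces the secant equation $B_+s=y$. The vector $v=v(s,y,B)$ is called the *scale*, and we consider the three choices

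$$\text{PSB: } v=s,\qquad \text{DFP: } v=y,\qquad \text{BFGS: } v=y+\sqrt{\frac{y^Ts}{s^TBs}}\,Bs. \tag{1.4}$$

Let $x_*$ be a local solution of (1.1), and let $\lambda_*$ satisfy $\nabla_xl(x_*,\lambda_*)=0$. We work under the *standard assumptions*:

- A1: The second derivatives of $f$ and $g$ exist and are Lipschitz continuous near $x_*$.
- A2: The Hessian $\nabla^2l(x_*,\lambda_*)$ with respect to $(x,\lambda)$ is nonsingular.

We also write

$$G(x)=\nabla g(x)\nabla g(x)^T,\qquad H_c=\nabla_x^2L_c(x_*,\lambda_*)=\nabla_x^2l(x_*,\lambda_*)+cG(x_*).$$

The matrix $H_0$ may be indefinite, which obstructs the usual BFGS and DFP updates. Tapia [14] introduced two methods that overcome this by means of a constant $C$ for which $H_C$ is positive definite. His Theorems 7.2 and 7.3 state that, for such a $C$ and under A1 and A2, both are locally $q$-superlinearly convergent.

His proof has four stages. First, a series of perturbation estimates transfers bounded deterioration from the unstructured augmented Lagrangian update to the new ones; for BFGS this is done with the inverse matrices. Second, a theorem of Fontecilla, Steihaug and Tapia [8] gives linear convergence. Third, linear convergence and the argument of Broyden, Dennis and Moré [2] give the condition of Dennis and Moré [6]. Fourth, another theorem of [8], related to the characterization of Boggs, Tolle and Wang [1], converts that condition into superlinear convergence.

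Later work improved the first stage. Dennis, Martínez and Tapia [5] developed a theory for structured BFGS updates. Engels and Martínez [7] treated the structured convex Broyden class without inverses, including Tapia's augmented scale updates; see also Griewank and Toint [9]. Yabe and Yamaki [15], building on Stachurski [13], admitted a wider part of the Broyden class. To our knowledge, all these treatments prove linear convergence first and then return for the Dennis–Moré condition. For BFGS, the trace and determinant function of Byrd and Nocedal [3] shortens the third stage once the errors are known to be summable. Byrd, Tapia and Zhang [4] analyzed a variant of Tapia's second method on the assumption that it converges.

We replace the four stages by one inequality, which comes from two observations.

1. The correction (1.3) is linear in the small vector $r$, so a small change of scale has only a second-order effect. Each of the three updates therefore acts on the error $B-H_c$, to first order, as an orthogonal projection.
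2. What this projection removes is what governs the error in the next iterate. Hence $V=\|B-H_c\|^2+|x-x_*|$, in a suitable matrix norm, decreases by at least a fixed multiple of $|x_+-x_*|^2/|x-x_*|^2$.

Several ingredients are borrowed. The weighted Frobenius norm and the projection estimate go back to [2] and [6]; the form used here is Lemma 3.3 of Jin and Mokhtari [10]. It is classical that the BFGS and DFP updates differ by a term quadratic in the secant residual; compare [13] and [15]. A function of the same form as $V$ was used by Kovalev, Gower, Richtárik and Rogozin [11] for an unconstrained randomized BFGS method. There, exact Hessian products in random directions make it contract in expectation. Our argument does not require $V$ to tend to zero, since the rate is read from its decrements. The contribution is this way of organizing the proof, and none of the results just cited is used in it.

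In Section 2 we put the two methods in a common form. Section 3 contains the whole proof and two corollaries. In Section 4 we review what has been simplified.

**2. A Common Formulation.** Fix $C\ge0$. After the step has been taken, let

$$y_l=\nabla_xl(x_+,\lambda_+)-\nabla_xl(x,\lambda_+),\qquad y^S=y_l+CG(x_+)s. \tag{2.1}$$

The *SQP Lagrangian augmented scale secant method* (Algorithm A3 of [14]) uses $c=0$ in (1.2), together with the update

$$B_+=B+U\big(y_l-Bs,\ s,\ v(s,y^S,B+CG(x_+))\big). \tag{2.2}$$

The *SQP structured augmented Lagrangian secant method* (Algorithm A4 of [14]) uses $c=C$ in (1.2), together with the update

$$B_+=B+U\big(y^S-Bs,\ s,\ v(s,y^S,B)\big). \tag{2.3}$$

Both updates can be written as

$$B_+=B+U\big(y^S-B^Ss,\ s,\ v(s,y^S,B^S)\big),\qquad B^S=B+(C-c)G(x_+). \tag{2.4}$$

Indeed, $y^S-B^Ss=y_l-Bs$ when $c=0$, and $B^S=B$ when $c=C$. Either method stops if $s=0$.

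**3. Local $q$-Superlinear Convergence.** Throughout this section $c\in\{0,C\}$, the matrix $H_C$ is positive definite, and one of the scales (1.4) has been fixed. Put $M=H_C$ for BFGS and DFP, and $M=I$ for PSB. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and

$$\|X\|=\|M^{-1/2}XM^{-1/2}\|_F.$$

The errors at the current iterate are measured by

$$e=x-x_*,\qquad E=B-H_c,\qquad V=\|E\|^2+|e|. \tag{3.1}$$

When $s\neq0$, we also define

$$\theta=\frac{|M^{-1/2}Es|}{|M^{1/2}s|},\qquad d=\theta^2+|e|. \tag{3.2}$$

Thus $\theta$ is the error of $B$ in the direction of the step. Since $\theta\le\|E\|$, we have $d\le V$.

LEMMA 3.1. *Assume A1 and A2, and let $H_C$ be positive definite. There are constants $\rho\in(0,1]$ and $K>0$ such that the following holds for every $\lambda$, whenever $B$ is symmetric and $V\le\rho$. The program (1.2) has a unique solution and multiplier, and $s=0$ if and only if $x=x_*$. If $x\ne x_*$, then $B_+$ is well defined and symmetric, and*

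$$|e_+|+|\lambda_+-\lambda_*|\le K\sqrt d\,|e|, \tag{3.3}$$

$$\|E_+\|^2\le\|E\|^2-\theta^2+K\sqrt V\,d. \tag{3.4}$$

*Proof.* We take $V$ sufficiently small throughout. The symbol $O(t)$ denotes a quantity whose norm is at most a constant times $t$. These constants, and the required smallness of $V$, depend only on the problem and on $C$.

*Proof of (3.3).* For $X=B$ and for $X=H_c$, the matrix

$$J(X)=\begin{pmatrix}X&\nabla g(x)\\ \nabla g(x)^T&0\end{pmatrix}\quad\text{is close to}\quad\begin{pmatrix}H_c&\nabla g(x_*)\\ \nabla g(x_*)^T&0\end{pmatrix}.$$

The kernel of the last matrix does not depend on $c$, because $\nabla g(x_*)^Tz=0$ implies $H_cz=H_0z$. By A2 this kernel is zero, so $J(B)^{-1}$ and $J(H_c)^{-1}$ exist and are $O(1)$.

The matrix $B+(C-c)G(x)$ is close to $H_C$, so $B$ is positive definite on the null space of $\nabla g(x)^T$. Hence (1.2) has a unique solution and multiplier, determined by its first-order conditions. With $\mu=\lambda_+-\lambda_*$, these conditions and Taylor's theorem give

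$$\begin{aligned}Bs+\nabla g(x)\mu&=-\nabla_xL_c(x,\lambda_*)=-H_ce+O(|e|^2),\\ \nabla g(x)^Ts&=-g(x)=-\nabla g(x)^Te+O(|e|^2).\end{aligned}$$

Applying $J(B)^{-1}$ shows that $s=O(|e|)$. Since $e_+=e+s$, the same equations can be written as

$$J(H_c)\begin{pmatrix}e_+\\ \mu\end{pmatrix}=-\begin{pmatrix}Es\\0\end{pmatrix}+O(|e|^2),$$

and therefore

$$|e_+|+|\mu|=O(|Es|+|e|^2). \tag{3.5}$$

If $e=0$, then $s=0$. If $s=0$, then (3.5) gives $|e|=O(|e|^2)$, which forces $e=0$ because $e$ is small. From now on let $e\ne0$. Then $Es=O(\theta|s|)=O(\theta|e|)$, and (3.3) follows from (3.5) and $\theta+|e|\le2\sqrt d$.

*Proof of (3.4).* By (3.3), both $e_+$ and $\mu$ are $O(|e|)$. Thus $y^S=Ys$, where by A1

$$Y=\int_0^1\nabla_x^2l(x+ts,\lambda_+)\,dt+CG(x_+)=H_C+O(|e|).$$

Likewise, $B^S=H_C+E+O(|e|)$.

Normalize the step by setting $p=s/|M^{1/2}s|$, so that $p^TMp=1$ and $Ep=O(\theta)$. The correction (1.3) is unchanged if $r$ and $s$ are multiplied by one nonzero number and $v$ by another. Hence (2.4) says that $E_+=E+U(r,p,w)$, where $r=(Y-B^S)p$ and

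$$w=p\ \ \text{(PSB)},\qquad w=Yp\ \ \text{(DFP)},\qquad w=\frac12\Big(Yp+\sqrt{\frac{p^TYp}{p^TB^Sp}}\,B^Sp\Big)\ \ \text{(BFGS)}.$$

In all three cases,

$$r=-Ep+O(|e|)=O(\sqrt d),\qquad w=Mp+O(\sqrt d). \tag{3.6}$$

The estimate for $r$ is immediate, and for PSB we have $w=Mp$. For DFP and BFGS we have $M=H_C$, so $Yp$ and $B^Sp$ are both $Mp+O(\sqrt d)$. The numerator and denominator under the square root are then $1+O(\sqrt d)$. They are positive, and the root is also $1+O(\sqrt d)$. This proves (3.6). In particular $w^Tp\ge\frac12$, so $B_+$ is well defined, and it is symmetric by (1.3).

Now $U(r,p,w)$ is linear in $r$, with coefficients that are uniformly Lipschitz in $w$ as long as $p$ and $w$ are bounded and $w^Tp\ge\frac12$. By (3.6), replacing $w$ by $Mp$ changes it by $O(|r|\,|w-Mp|)=O(d)$. Replacing $r$ by $-Ep$ then changes it by $O(|e|)=O(d)$. Consequently,

$$E_+=E+U(-Ep,p,Mp)+O(d).$$

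Put $Z=M^{-1/2}EM^{-1/2}$, $u=M^{1/2}p$ and $P=I-uu^T$. Then $|u|=1$ and $|Zu|=\theta$, and the last equation becomes

$$\begin{aligned}M^{-1/2}E_+M^{-1/2}&=Z-Zuu^T-uu^TZ+(u^TZu)uu^T+O(d)\\&=PZP+O(d).\end{aligned} \tag{3.7}$$

Since $P$ is the orthogonal projection onto $u^\perp$,

$$\|PZP\|_F^2\le\|ZP\|_F^2=\|Z\|_F^2-|Zu|^2=\|E\|^2-\theta^2.$$

Taking squared Frobenius norms in (3.7) gives

$$\|E_+\|^2\le\|E\|^2-\theta^2+O(\|E\|d+d^2).$$

This is (3.4), because $\|E\|\le\sqrt V$ and $d\le V\le\sqrt V$. $\square$

The next theorem contains Theorem 7.2 of [14] as the case $c=0$, and Theorem 7.3 of [14] as the case $c=C$.

THEOREM 3.2. *Assume A1 and A2, and let $C\ge0$ be such that $H_C$ is positive definite. Consider the augmented scale method $(c=0)$ or the structured augmented Lagrangian method $(c=C)$, with the BFGS, DFP or PSB scale. There are $\varepsilon,\delta>0$ with the following property. If $|x_0-x_*|<\varepsilon$, if $B_0$ is symmetric with $|B_0-H_c|<\delta$, and if $\lambda_0$ is arbitrary, then the iteration is well defined, and $\{x_k\}$ either terminates at $x_*$ or converges to $x_*$ $q$-superlinearly.*

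*Proof.* Decrease $\rho$ in Lemma 3.1 so that $4K\sqrt\rho\le1$. Suppose that $V\le\rho$ and $x\ne x_*$. By (3.3), $|e_+|\le K\sqrt V\,d$. Adding this to (3.4), and noting that $\|E\|^2-\theta^2=V-d$, we obtain

$$V_+\le V-d+2K\sqrt V\,d\le V-\tfrac12d. \tag{3.8}$$

Choose $\varepsilon$ and $\delta$ so that $V_0\le\rho$. By (3.8) and induction, $V_k\le\rho$ at every iterate. The iteration is therefore well defined and can stop only at $x_*$. Summing (3.8) over the indices with $x_k\neq x_*$ gives $\sum d_k\le2V_0$, and then (3.3) gives

$$\sum_k\left(\frac{|x_{k+1}-x_*|+|\lambda_{k+1}-\lambda_*|}{|x_k-x_*|}\right)^2\le2K^2V_0. \tag{3.9}$$

If the iteration does not stop, the terms of this series tend to zero. Hence $x_k\to x_*$ $q$-superlinearly. $\square$

The proof also yields a rate of the kind found for unconstrained problems by Rodomanov and Nesterov [12] and by Jin and Mokhtari [10].

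COROLLARY 3.3. *Under the hypotheses of Theorem 3.2, with $\varepsilon$ and $\delta$ chosen as in its proof, every iterate with $k\ge1$ satisfies*

$$|x_k-x_*|\le\left(\frac{2K^2V_0}{k}\right)^{k/2}|x_0-x_*|.$$

*If the iteration does not stop, the pairs $(x_k,\lambda_k)$ also converge $q$-superlinearly to $(x_*,\lambda_*)$.*

*Proof.* Apply the arithmetic-geometric mean inequality to the numbers $|e_{j+1}|^2/|e_j|^2$, $0\le j<k$, whose sum is bounded by (3.9). The second assertion follows by enlarging the denominators in (3.9) to $|x_k-x_*|+|\lambda_k-\lambda_*|$. $\square$

Other members of the Broyden class, which were studied in [7], [13] and [15], require no further estimate.

COROLLARY 3.4. *Assume A1 and A2, let $H_C$ be positive definite, and fix $\Phi>0$. In either method, replace the update at step $k$ by $(1-\phi_k)B_+^{\rm BFGS}+\phi_kB_+^{\rm DFP}$, where $|\phi_k|\le\Phi$. Then Theorem 3.2 and Corollary 3.3 remain true, with constants that depend also on $\Phi$.*

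*Proof.* The two updates satisfy (3.7) with the same $M$, $P$ and $Z$, so their combination satisfies it too. Inequality (3.3) does not involve the update, and the argument after (3.7) uses only (3.7) and the symmetry of $B_+$. $\square$

**4. Summary and Concluding Remarks.** Under Tapia's hypotheses, both of his convergence theorems follow from (3.8). Its proof uses only Taylor's theorem, the continuity of matrix inversion, and the Pythagorean theorem.

There are two savings over the earlier proofs known to us. First, the particular update enters only through the estimate $w=Mp+O(\sqrt d)$ in (3.6). The BFGS update thus needs no inverse formula, trace expansion or determinant identity, and there is no comparison with an unstructured method. The price is a remainder of order $\theta^2$ in (3.7). This does no harm, because squaring the norm multiplies the remainder by a small factor, while the projection removes a full $\theta^2$.

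Second, the same inequality keeps the iterates in the neighborhood and gives their rate. There is no need to sum the errors by means of linear convergence and then analyze the matrices again. The role of the constrained characterization theorem is taken by the linear system that gives (3.5).

As in [14], the result is local in both $x_0$ and $B_0$, and $C$ is fixed. Our constants depend on $C$, and we make no claim about the limit update of [14, Section 6], which arises as $C\to\infty$.

**References**

1. P. T. BOGGS, J. W. TOLLE & P. WANG, "On the local convergence of quasi-Newton methods for constrained optimization," *SIAM J. Control Optim.*, v. 20, 1982, pp. 161–171.
2. C. G. BROYDEN, J. E. DENNIS, JR. & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.
3. R. H. BYRD & J. NOCEDAL, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, v. 26, 1989, pp. 727–739.
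4. R. H. BYRD, R. A. TAPIA & Y. ZHANG, "An SQP augmented Lagrangian BFGS algorithm for constrained optimization," *SIAM J. Optim.*, v. 2, 1992, pp. 210–241.
5. J. E. DENNIS, JR., H. J. MARTÍNEZ & R. A. TAPIA, "Convergence theory for the structured BFGS secant method with an application to nonlinear least squares," *J. Optim. Theory Appl.*, v. 61, 1989, pp. 161–178.
6. J. E. DENNIS, JR. & J. J. MORÉ, "A characterization of superlinear convergence and its application to quasi-Newton methods," *Math. Comp.*, v. 28, 1974, pp. 549–560.
7. J. R. ENGELS & H. J. MARTÍNEZ, "Local and superlinear convergence for partially known quasi-Newton methods," *SIAM J. Optim.*, v. 1, 1991, pp. 42–56.
8. R. FONTECILLA, T. STEIHAUG & R. A. TAPIA, "A convergence theory for a class of quasi-Newton methods for constrained optimization," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 1133–1152.
9. A. GRIEWANK & PH. L. TOINT, "Local convergence analysis for partitioned quasi-Newton updates," *Numer. Math.*, v. 39, 1982, pp. 429–448.
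10. Q. JIN & A. MOKHTARI, *Non-asymptotic Superlinear Convergence of Standard Quasi-Newton Methods*, arXiv:2003.13607, 2020.
11. D. KOVALEV, R. M. GOWER, P. RICHTÁRIK & A. ROGOZIN, *Fast Linear Convergence of Randomized BFGS*, arXiv:2002.11337, 2020.
12. A. RODOMANOV & YU. NESTEROV, *Rates of Superlinear Convergence for Classical Quasi-Newton Methods*, arXiv:2003.09174, 2020.
13. A. STACHURSKI, "Superlinear convergence of Broyden's bounded $\theta$-class of methods," *Math. Programming*, v. 20, 1981, pp. 196–212.
14. R. A. TAPIA, "On secant updates for use in general constrained optimization," *Math. Comp.*, v. 51, 1988, pp. 181–202.
15. H. YABE & N. YAMAKI, "Local and superlinear convergence of structured quasi-Newton methods for nonlinear optimization," *J. Oper. Res. Soc. Japan*, v. 39, 1996, pp. 541–557.
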